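# Minimax Lower Bounds for Graph Neural Networks: Short Proofs and Range of Validity

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghasemi and Pishro-Nik (2026) state that ReLU message-passing networks with an $\ell_1$ weight budget have graph-level minimax risk $\Omega(\sqrt{\log d/n})$ for every sample size $n\ge1$ and input dimension $d\ge2$. Their argument combines a packing construction with Fano's inequality. This paper gives proofs that need neither tool and compare only two networks at a time. The statement leaves the input distribution open, so we treat both natural readings. For worst-case inputs, we prove it in full, with constant $1/68$ and one distribution that serves all $n$. For the standard Gaussian inputs of the original argument, Bessel's inequality and Cauchy–Schwarz give the bound throughout the range where that argument applies. We also show that the Gaussian version is false without a restriction on $(n,d)$.

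## 1 Introduction

Graph neural networks (GNNs) predict from a graph by repeatedly mixing the features of adjacent vertices. A minimax lower bound says how much data any procedure needs in order to learn such a predictor. Theorem 1 of Ghasemi and Pishro-Nik (2026) asserts that, for depth $L$, weight budget $v_s$ and noise level $\sigma$, there is a constant $K>0$ with

$$\mathcal R_n^{\rm graph}\ \ge\ K\,\frac{\sigma v_s}{L}\sqrt{\frac{\log d}{n}}\qquad\text{for all } n\ge1,\ d\ge2. \tag{1}$$

Their proof builds a constant-weight code, turns it into a packing of networks, bounds Kullback–Leibler divergences, applies Fano's inequality, and solves for the packing radius. This prompts a question: *how much of that machinery does the bound require?*

The answer depends on a point that the statement leaves unspecified, namely the law of the inputs. Inequality (1) cannot hold for every law, since zero features give zero risk. It is presented as a worst-case bound, for which one hard law suffices. Its proof, however, works with standard Gaussian features. We address both readings.

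First, we prove the worst-case statement. A ReLU neuron can vanish outside a region of probability $1/(2n)$. With probability at least $1/2$ the sample misses that region, and the neuron is then indistinguishable from zero.

Second, we treat Gaussian features, where the factor $\log d$ has to come from the difficulty of locating the active coordinates. We compare a neuron having $k$ active coordinates with the neuron obtained by deleting one of them, and average this comparison over all such pairs.

The paper makes three contributions.

1. We prove (1) for worst-case inputs and all $n\ge1$, $d\ge2$, using two networks and one integral (Theorem 1).
2. We prove the Gaussian bound without codes, packings, entropy or tail estimates. The proof covers every symmetric feature law with identity covariance (Theorem 2).
3. We show that (1) fails for standard Gaussian features when $n$ and $d$ are unrestricted (Proposition 1), and we record a similar distinction for the node-level bound of the same paper (Proposition 2).

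## 2 Related Work

Minimax rates over $\ell_1$ balls are classical in the sequence model (Donoho & Johnstone, 1994) and in linear regression (Raskutti et al., 2011). Klusowski and Barron (2017) and Golestaneh et al. (2024) used packings and Fano's inequality for neural networks, and Ghasemi and Pishro-Nik (2026) carried that method to GNNs. We know of no other proof of their theorem. The rate in Theorem 2 is the familiar $\ell_1$ rate, and our contribution is its derivation.

**Proofs without packings.** The closest earlier arguments concern sparse linear models. Duchi and Wainwright (2013) avoid packings by a distance-based Fano inequality. They still need a mutual-information bound and an estimate for the size of Hamming balls. Butucea et al. (2018) and Ndaoud (2018) avoid Fano's inequality by putting a Bernoulli prior on the support and solving an unbalanced two-point problem in each coordinate. Our logarithm comes from the same imbalance. Their prior can leave the parameter set, which requires a conditioning argument and a remainder term, and their two-point risks involve Gaussian tails. We use only supports of sizes $k-1$ and $k$, so every hypothesis is admissible and a second moment is enough.

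**Borrowed ideas.** The pairwise comparison behind Theorem 2 is the constrained risk inequality of Brown and Low (1996), with a standard truncation of the likelihood ratio; see also Duchi and Ruan (2021). Averaging over neighboring hypotheses goes back to Assouad (1983). The fact that a ReLU correlates with linear functions like half the identity under symmetric inputs appears, for example, in Goel et al. (2018). Theorem 1 is a two-point argument in the style of Le Cam, using the unsampled-region device of PAC lower bounds (Ehrenfeucht et al., 1989). We prove every instance of these ideas that we need.

## 3 Problem Formulation and Main Result

An input is a graph $G=(V,E)$ with features $X=(x_v)_{v\in V}$, where $x_v\in\mathbb R^d$. Throughout, $L\ge1$, $v_s>0$, $\sigma>0$, and logarithms are natural.

**Networks.** Starting from $h_v^{(0)}=x_v$, each layer computes

$$h_v^{(\ell+1)}=\phi\Big(W^{(\ell)}\operatorname{Agg}_{w\in\mathcal N(v)}h_w^{(\ell)}+B^{(\ell)}h_v^{(\ell)}\Big),\qquad \phi(z)=\max\{0,z\}.$$

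The class $\mathcal F$ consists of the networks with scalar output and $\sum_\ell(\|W^{(\ell)}\|_1+\|B^{(\ell)}\|_1)\le v_s$, where the norms are entrywise. As in Appendix E of Ghasemi and Pishro-Nik (2026), the depth is at most $L$. That paper does not fix a readout, and its hard functions depend on a single feature vector. We therefore read the output at a marked vertex $o$. We write $x=x_o$, with coordinates $x_1,\dots,x_d$. Appendix C covers pooling and depth exactly $L$.

**Risk.** We observe $n$ independent inputs $(G_i,X_i)$ from a law $P$, with labels $Y_i=f^\star(G_i,X_i)+U_i$. The errors $U_i\sim\mathcal N(0,\sigma^2)$ are independent of each other and of the inputs. With $\|\cdot\|$ the norm of $L_2(P)$, the minimax risk is

$$\mathcal R_n^{\rm graph}=\inf_{\hat f}\ \sup_{f^\star\in\mathcal F}\ \mathbb E\,\|\hat f-f^\star\|^2 .$$

The estimator may know $P$ and need not belong to $\mathcal F$.

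**Single neurons.** Put

$$\rho=\frac{v_s}{L},\qquad \delta=\sigma\sqrt{\frac{\log d}{n}},$$

so that (1) reads $\mathcal R_n^{\rm graph}\ge K\rho\delta$. One layer with $W^{(0)}=0$ and $B^{(0)}=\theta^\top$ shows that

$$\phi(\theta^\top x)\in\mathcal F\quad\text{whenever }\|\theta\|_1\le\rho. \tag{2}$$

Our lower bounds use no other property of $\mathcal F$.

**Theorem 1 (Worst-Case Inputs).** *Fix $d\ge2$ and any graph, for instance a path. There is a feature law with finite second moments, not depending on $n$, such that for every $n\ge1$,*

$$\mathcal R_n^{\rm graph}\ \ge\ \frac1{68}\,\frac{\sigma v_s}{L}\sqrt{\frac{\log d}{n}}.$$

**Interpretation of Theorem 1.** This is (1) over its entire stated range, with an absolute constant. The hard features are heavy-tailed, and their second moments are proportional to $\sigma\sqrt{\log d}/\rho$. The dependence on $d$ thus comes from their scale. On a fixed path, Proposition 1(a) shows that every law satisfying (1) at $n=1$ must have second moments growing this fast in $d$.

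**Sample-size implication.** Risk at most $\epsilon^2$ requires $n\ge\sigma^2v_s^2\log d/(68^2L^2\epsilon^4)$.

**Proof Sketch.** Compare zero with a neuron $f$ supported on a region of probability $1/(2n)$. When the sample misses the region, the two targets produce identical data, so the minimax risk is at least $\|f\|^2/8$. The feature law is chosen to make $\|f\|^2$ a constant multiple of $\rho\delta$. Appendix A gives the full proof.

The second theorem keeps the features normalized.

**Theorem 2 (Gaussian and Symmetric Inputs).** *Suppose that $x$ and $-x$ have the same law and $\mathbb E[xx^\top]=I_d$, as when $x\sim\mathcal N(0,I_d)$. For any distribution of graphs and all $n\ge1$, $d\ge2$,*

$$\mathcal R_n^{\rm graph}\ \ge\ \frac1{768}\min\big\{\rho^2,\ \rho\delta,\ \sqrt d\,\delta^2\big\}. \tag{3}$$

*In particular, (1) holds with $K=1/768$ whenever*

$$1\le\rho/\delta\le\sqrt d. \tag{4}$$

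**Interpretation of Theorem 2.** Up to constants, (4) is the range in which the original argument applies. Lemma 2 of Ghasemi and Pishro-Nik (2026) uses supports of size $r\asymp\rho^2/\epsilon^2$ at squared radius $\epsilon^2\asymp\rho\delta$, so $r\asymp\rho/\delta$. Its step (L4) needs $r\ge1$. Its step (L5) uses $\log(d/r)\ge\frac12\log d$, which means $r\le\sqrt d$. By (3), widening (4) by constant factors changes only $K$.

**Sample-size implication.** For $\epsilon^2<\rho^2/768$, risk at most $\epsilon^2$ requires $n\ge c\,\sigma^2\log d\cdot\min\{\rho^2/\epsilon^4,\sqrt d/\epsilon^2\}$, with $c>0$ absolute.

**Proof Sketch.** Consider neurons with weight $a$ on $k$ or $k-1$ coordinates, and an estimator with maximal risk $R$. By Bessel's inequality, its squared error is at most $R/k$ on an average active coordinate and $2R/d$ on an average inactive one. If $a^2\le\sigma^2\log(d/k)/(2n)$, activating one coordinate gives a likelihood ratio with truncated second moment at most $d/k$. Cauchy–Schwarz then yields

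$$\frac{a^2}{32}\le\frac Rk+\frac dk\cdot\frac{2R}{d}=\frac{3R}{k}.$$

In the range (4), take $a\asymp\delta$ and $k\asymp\rho/\delta$. Appendix B gives the full proof.

**Remark 1 (Role of the graph).** Both proofs set the neighbor weights to zero. They therefore hold for every aggregator, including attention, and use no property of paths.

## 4 Counterexamples

This section shows that the restrictions above are needed. The proofs are in Appendix D.

**Proposition 1 (Upper Bounds on Paths).** *Let $G$ be a fixed path, with sum or mean aggregation.*

*(a) If every feature coordinate has second moment at most $s^2$, then $\mathcal R_n^{\rm graph}\le s^2\max\{1,2v_s\}^{2L}$.*

*(b) If $L=1$ and the features are independent standard Gaussians, then $\mathcal R_n^{\rm graph}\le 8d(\sigma^2+6v_s^2)/n$.*

**The unrestricted Gaussian statement is false.** For standard Gaussian features, part (a) contradicts (1) as $d\to\infty$ with $n$ fixed, even if $K$ depends on $(\sigma,v_s,L)$. Part (b) contradicts it as $n\to\infty$ with $d$ fixed. Restrictions on both sides are therefore necessary, although we do not claim that the endpoint $\sqrt d$ in (4) is optimal.

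**The node-level bound.** In the transductive problem, $G$ and $X$ are fixed, a uniformly random set of $n$ vertices receives noisy labels, and squared error is averaged over $V$. Theorem 2 of Ghasemi and Pishro-Nik (2026) asserts that the minimax risk satisfies

$$\mathcal R^{\rm node}_{(n,G)}\ \ge\ \frac{\sigma^2v_s^2}{\Gamma L^2}\,\frac d{\log n} \tag{5}$$

when the normalized Laplacian has $\lambda_2\le\kappa/\log n$, for universal $\kappa,\Gamma>0$. This statement also leaves the features unspecified.

**Proposition 2 (Node-Level Risk).** *Fix $\kappa,\Gamma>0$.*

*(a) For every graph and every $2\le n<|V|$, some choice of features satisfies (5). No spectral condition is needed.*

*(b) There are paths satisfying the spectral condition on which (5) fails for large $d$. This happens for all features when $n=|V|$, and for all features with entries in $[-1,1]$ when $n<|V|$.*

## 5 Conclusion

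The graph-level bound follows from pairwise comparisons of single neurons. For worst-case inputs, one comparison proves it for all $n$ and $d$. For Gaussian inputs, an average of comparisons proves it throughout the range of the packing argument, and the unrestricted statement is false. Since the hard networks pass no messages, a lower bound that reflects graph topology will need a different family of targets.

## 6 Reproducibility Statement

The paper contains no experiments. Appendices A and B each give a complete proof starting from (2), and neither relies on a cited lower bound. Appendix C treats other model conventions, and Appendix D proves the propositions.

## A Worst-Case Lower Bound (Proof of Theorem 1)

**Step 1: The inputs.** Let $Z$ have density $8z^7$ on $(0,1)$, and put $\tau^2=\sigma\sqrt{\log d}/\rho$. Give every vertex the feature vector

$$x=\tau\,(Z^{-3},-Z^{-2},0,\dots,0).$$

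This law does not depend on $n$. Its nonzero coordinates have second moments $4\tau^2$ and $2\tau^2$.

**Step 2: Two targets.** Let $u=(2n)^{-1/8}$ and $\theta=\frac\rho2(u,1,0,\dots,0)$. By (2), $\mathcal F$ contains both $0$ and

$$f=\phi(\theta^\top x)=\tfrac12\rho\tau\,Z^{-3}\phi(u-Z).$$

Their squared distance is

$$\|f\|^2=2\rho^2\tau^2\int_0^u z(u-z)^2\,dz=\frac{\rho^2\tau^2u^4}{6}=\frac{\rho\delta}{6\sqrt2}.$$

**Step 3: Identical data.** Generate the samples for both targets from the same inputs and noise. The event $A$ that $Z_i\ge u$ for all $i\le n$ has probability at least $1-nu^8=\frac12$. On $A$ the samples coincide, so any estimator returns the same $\hat f$ for both. Since $\|\hat f\|^2+\|\hat f-f\|^2\ge\frac12\|f\|^2$, the larger of its two risks is at least

$$\tfrac14\,\mathbb P(A)\,\|f\|^2\ \ge\ \frac{\rho\delta}{48\sqrt2}\ \ge\ \frac{\rho\delta}{68}.\qquad\square$$

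## B Gaussian Lower Bound (Proof of Theorem 2)

Fix an estimator $\hat f$ whose maximal risk $R$ over $\mathcal F$ is finite. Let an integer $k$ and a number $a>0$ satisfy

$$1\le k\le\frac d2,\qquad ka\le\rho,\qquad a^2\le\frac{\sigma^2\log(d/k)}{2n}. \tag{6}$$

For $S\subseteq\{1,\dots,d\}$ with $|S|\le k$, put $f_S=\phi\big(a\sum_{j\in S}x_j\big)$, which lies in $\mathcal F$ by (2). Write $\mathbb E_S$ for expectation over the training data when the target is $f_S$.

**Step 1: Coordinates.** The functions $x_1,\dots,x_d$ are orthonormal in $L_2(P)$. We have $\phi(z)=(z+|z|)/2$, and by symmetry the absolute-value term is orthogonal to each $x_j$. Hence $\langle f_S,x_j\rangle=\frac a2\mathbf 1\{j\in S\}$. For the statistics $c_j=\langle\hat f,x_j\rangle$, Bessel's inequality gives

$$\sum_{j\in S}\mathbb E_S\big(c_j-\tfrac a2\big)^2+\sum_{j\notin S}\mathbb E_S\,c_j^2\ \le\ R. \tag{7}$$

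**Step 2: Deleting one coordinate.** Let $|S|=k$, $j\in S$ and $T=S\setminus\{j\}$. Put $\Delta_i=(f_S-f_T)(G_i,X_i)$ and $D=\sum_{i\le n}\Delta_i^2$. Since $|f_S-f_T|\le a|x_j|$, we have $\mathbb ED\le na^2$. By Markov's inequality, the event $A=\{D\le2na^2\}$, which depends only on the inputs, has probability at least $\frac12$.

Under the target $f_T$, the likelihood ratio of $f_S$ to $f_T$ is

$$\Lambda=\exp\Big(\frac1{\sigma^2}\sum_i\Delta_iU_i-\frac D{2\sigma^2}\Big).$$

Its second moment given the inputs is $e^{D/\sigma^2}$, so (6) gives $\mathbb E_T[\Lambda^2\mathbf 1_A]\le d/k$. The triangle inequality and Cauchy–Schwarz now yield

$$\frac a4\le\mathbb E_S\big[\tfrac a2\mathbf 1_A\big]\le\mathbb E_S\big|c_j-\tfrac a2\big|+\mathbb E_T\big[\Lambda\mathbf 1_A|c_j|\big]\le\sqrt{\mathbb E_S\big(c_j-\tfrac a2\big)^2}+\sqrt{\tfrac dk\,\mathbb E_T\,c_j^2}.$$

Squaring and using $(p+q)^2\le2p^2+2q^2$, we obtain

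$$\frac{a^2}{32}\ \le\ \mathbb E_S\big(c_j-\tfrac a2\big)^2+\frac dk\,\mathbb E_T\,c_j^2. \tag{8}$$

**Step 3: Averaging.** Choose the pair $(S,j)$ uniformly. Given $S$, the index $j$ is uniform on the $k$ elements of $S$. Given $T$, it is uniform on the $d-k+1\ge d/2$ elements outside $T$. Averaging (8) and applying (7) to $S$ and to $T$ gives

$$\frac{a^2}{32}\le\frac Rk+\frac dk\cdot\frac R{d-k+1}\le\frac{3R}k,\qquad\text{so}\qquad R\ge\frac{ka^2}{96}.$$

**Step 4: Parameters.** Take $a=\frac12\min\{\rho,\delta\}$ and $k=\lfloor\min\{\rho/a,\sqrt d\}\rfloor$. Then (6) holds, because $1\le k\le\lfloor\sqrt d\rfloor\le d/2$, $\log(d/k)\ge\frac12\log d$ and $a\le\delta/2$.

If $\rho\le\delta$, then $ka^2\ge\rho^2/4$. Otherwise $a=\delta/2$, and $\lfloor y\rfloor\ge y/2$ for $y\ge1$ gives

$$ka^2\ge\tfrac12\min\{\rho a,\sqrt d\,a^2\}\ge\tfrac18\min\{\rho\delta,\sqrt d\,\delta^2\}.$$

Both cases imply (3). Under (4), the minimum in (3) equals $\rho\delta$. $\square$

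## C Other Model Conventions

**Depth exactly $L$.** Put $b=v_s/L$. Take all $W^{(\ell)}=0$, $B^{(0)}=b^{1-L}\theta^\top$, and scalar weights $B^{(\ell)}=b$ for $1\le\ell<L$. This network computes $\phi(\theta^\top x)$ and meets the budget when $\|\theta\|_1\le b^L$. Both proofs therefore apply with $\rho=b^L$. This multiplies $K$ in (1) by $b^{L-1}$, which does not depend on $n$ or $d$. If $v_s\ge L$, then (2) holds as written and nothing changes.

**Pooling in Theorem 1.** All vertices have the same output, so mean and max pooling agree with the marked-vertex readout. For sum pooling, divide the features by $|V|$.

**Pooling in Theorem 2.** On the one-vertex path, all these readouts agree. On a graph with $m$ vertices, independent standard Gaussian features and mean pooling, let $f_S$ be the pooled neuron. In Step 1, replace $x_j$ by the orthonormal functions $\psi_j=m^{-1/2}\sum_v x_{v,j}$. Symmetry gives $\langle f_S,\psi_j\rangle=\frac a{2\sqrt m}\mathbf 1\{j\in S\}$, and the triangle inequality gives $\|f_S-f_T\|\le a$. The same proof then yields (3) divided by $m$. Rescaling $\theta$ by $1/m$ realizes the same targets under sum pooling.

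## D Counterexamples (Proofs of Propositions 1 and 2)

**Proposition 1(a).** Let $M_\ell$ be the largest $L_2$ norm of a coordinate of $h_v^{(\ell)}$, over all vertices $v$. Then $M_0\le s$. Degrees are at most two and $|\phi(z)|\le|z|$, so

$$M_{\ell+1}\le\big(2\|W^{(\ell)}\|_1+\|B^{(\ell)}\|_1\big)M_\ell\le2v_sM_\ell.$$

The estimator $\hat f=0$ therefore has risk at most $s^2\max\{1,2v_s\}^{2L}$. $\square$

**Proposition 1(b).** The aggregate at $o$ is independent of $x_o$ and has law $\mathcal N(0,\gamma I_d)$ for a known $\gamma\le2$. Normalize it, or omit it if $o$ has no neighbors. Every target then has the form $\phi(\theta^\top\xi)$, where $\xi\sim\mathcal N(0,I_p)$ is observed, $p\le2d$ and $\|\theta\|_2^2\le2v_s^2$.

By the symmetry argument in Step 1 of Appendix B, $\hat\theta=\frac2n\sum_iY_i\xi_i$ is unbiased for $\theta$. Each coordinate of $Y\xi$ has second moment at most $\sigma^2+3\|\theta\|_2^2$, by Cauchy–Schwarz and the Gaussian fourth moment. Since $\phi$ is 1-Lipschitz, the risk of $\phi(\hat\theta^\top\xi)$ is at most

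$$\mathbb E\|\hat\theta-\theta\|_2^2\le\frac{4p(\sigma^2+3\|\theta\|_2^2)}n\le\frac{8d(\sigma^2+6v_s^2)}n.\qquad\square$$

**Proposition 2(a).** Give $o$ the feature vector $\tau e_1$ with $\tau>0$, and give every other vertex zero features. The targets $0$ and $v\mapsto\phi(\rho\,e_1^\top x_v)$ differ only at $o$, which is unlabeled with probability $1-n/|V|$. Step 3 of Appendix A gives

$$\mathcal R^{\rm node}_{(n,G)}\ge\Big(1-\frac n{|V|}\Big)\frac{\rho^2\tau^2}{4|V|}.$$

This implies (5) once $\tau$ is large enough. $\square$

**Proposition 2(b).** The path on $m$ vertices has $\lambda_2=1-\cos(\pi/(m-1))=O(m^{-2})$. Fix $m$ large enough that $\lambda_2\le\kappa/\log m$. The spectral condition then holds for all $2\le n\le m$.

If $n=m$, the estimator $\hat f(v)=Y_v$ has risk $\sigma^2$ for any features. If the feature entries lie in $[-1,1]$, the recursion in Proposition 1(a) bounds the risk of $\hat f=0$ by $\max\{1,2v_s\}^{2L}$ for every $n$. Both bounds are independent of $d$, whereas the right side of (5) tends to infinity with $d$. $\square$
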